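# Shape tracking with finitely many electrodes in electrowetting on dielectric with pinning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A time-continuous sharp interface model of electrowetting on dielectric (EWOD) with contact line pinning is considered as a control system. Inertia is neglected, the contact line viscosity is positive, and the controls are the voltages on finitely many fixed electrodes. It is shown that a smooth area-preserving motion of one simply connected droplet can be tracked with arbitrary precision in $C^1$. The assumption is that the electrodes divide the contact line transversally into at least three arcs, on which the force $F$ required by the motion varies little compared with the pinning threshold $P$. The voltage bound depends on the motion and may be large. Neither this bound nor the electrodes depend on the precision; only the switching frequency does. The tracking is realized by one-step model predictive control with a relative perimeter objective. Conversely, tracking with bounded voltages is impossible if $F$ oscillates by more than $2P$ on one electrode, so the effect is absent without pinning. On square grids that are fine compared with the droplet, the critical electrode size is of order $P/\|\partial_sF\|_\infty$.

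*2020 Mathematics Subject Classification:* 93B05, 93B45, 35R35, 76D27, 76D55, 49J40.

*Keywords:* Electrowetting on dielectric, contact line pinning, control of free boundary problems, model predictive control, shape tracking, relaxation.

## 1. Introduction

In this paper, we ask which shapes a droplet can be made to take on an electrowetting on dielectric (EWOD) device. Such a device holds the liquid between two plates and acts on its contact line through a fixed array of electrodes [6]. The control is therefore finite dimensional, whereas the state is a closed curve. One expects the size of the electrodes to limit the precision with which this curve can be prescribed. We show that, because of contact line pinning, it need not.

Our state system is the time-continuous form of the model in [20, 21], without inertia:

$$
\begin{aligned}
\beta\mathbf u+\nabla p=0,\quad \operatorname{div}\mathbf u&=0 &&\text{in }\Omega(t),\\
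V=\mathbf u\cdot\nu,\quad p&=\kappa+E+\lambda+DV &&\text{on }\Gamma(t),\\
\lambda&\in P\operatorname{Sign}(V) &&\text{on }\Gamma(t).
\end{aligned}\tag{1.1}
$$

Here, $\Omega(t)\subset\mathbb R^2$ is the droplet. Its boundary $\Gamma(t)$ is a Jordan curve with outer normal $\nu$, normal velocity $V$ and curvature $\kappa$, which is positive for a disc. The constants $\beta,D>0$ are the bulk and contact line friction coefficients, $P\ge0$ is the pinning threshold, and $\operatorname{Sign}(0)=[-1,1]$. The electrowetting forcing $E$ equals $U_i(t)$ on the $i$-th electrode. By a slight abuse, we call $U=(U_1,\dots,U_n)$ the voltages.

The *target* is a smooth family of Jordan curves $\Gamma^*(t)=\partial\Omega^*(t)$, $t\in[0,T]$, enclosing a constant area. Let $p^*$ be harmonic in $\Omega^*(t)$ with $\partial_\nu p^*=-\beta V^*$. The *required force*

$$F:=p^*-\kappa^*-DV^*\tag{1.2}$$

is the value of $E+\lambda$ that would produce this motion. It is defined up to a constant at each time.

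We measure the tracking error with the signed distance $d(\cdot,t)$ to $\Gamma^*(t)$, negative inside, and the objective

$$\mathcal J(t,\Gamma):=\int_\Gamma(1-\nu\cdot\nabla d)\,ds+\int_{\Omega\triangle\Omega^*(t)}|d|\,dx .$$

> **One-step model predictive control of EWOD**
>
> We are given a voltage bound $M$, a step $\tau=T/K$, the times $t_k=k\tau$, and the current contact line $\Gamma(t_k)$.
>
> 1. For $U\in[-M,M]^n$, let $J_k(U)$ be the supremum of $\mathcal J(t_{k+1},\Gamma(t_{k+1}))$ over the solutions of (1.1) that continue from $\Gamma(t_k)$ with the constant control $U$.
> 2. Choose any $U^k\in[-M,M]^n$ with $J_k(U^k)\le\inf J_k+\tau^2$.
> 3. Apply $U^k$ on $(t_k,t_{k+1})$.

The supremum appears because we neither prove nor use uniqueness for (1.1).

Suppose that the electrodes cut the target transversally into $N\ge3$ arcs that can be driven independently. Suppose also that the variation of $F$ is less than $(1-2/N)P$ on each arc, or less than $2P$ in total. We prove that, for a sufficiently large but *fixed* $M$, the closed loop converges to the target in $C^1$ as $\tau\to0$ (Theorem 2.3). Conversely, if bounded voltages track the target with arbitrary precision, then $F$ oscillates by at most $2P$ on each electrode (Theorem 2.4).

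It follows that, if $P>0$, every smooth target is tracked with arbitrary precision by one sufficiently fine square grid. Moreover, three sector electrodes turn a disc into any smooth strictly star-shaped form, provided that the droplet is large enough compared with $1/P$.

The mechanism is the following. If $P=0$, the velocity depends affinely on $U$, and switching produces nothing new. If $P>0$, a strong voltage pattern makes the contact line advance on one side of a short pinned interval and recede on the other. The pinning force then has a step of height $2P$. Since the pressure is nonlocal, the voltages can place this step anywhere *inside* an electrode, and fast switching superposes such steps. The main difficulty is to obtain the required force exactly with bounded voltages, for which the steps have a positive width.

The control of this model was taken up by Antil, Hintermüller, Nochetto, Surowiec and Wegner [4]. They derive stationarity conditions for a single time step and compute one-step predictive controls on a $3\times3$ grid. They also remark that pinning should be essential for matching a shape exactly. Our results give this remark a precise form. To our knowledge, no tracking theorem and no convergence result for a predictive controller was available for (1.1).

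Concerning other work on droplet control, we mention the optimization of static footprints in [14] and the numerical optimal control by contact angle patches in [5]. Closed-loop stability for a two-mode reduction of a lubrication model is shown in [3]. Controllability and stabilization of free boundaries with surface tension are studied near equilibria, and without dry friction, in [7, 11]. Interfaces with dry friction are analyzed, without a control objective, in [8].

Several of our ideas have precedents. Reznik and Canny [18] showed that Coulomb friction allows one vibrating rigid plate to move many parts independently; this is the closest relative of our mechanism. The control of a fluid by finitely many modes in [1] also rests on fast oscillation, with a quadratic nonlinearity in place of friction. Our feedback argument combines extremal aiming [13] with relaxation under a one-sided Lipschitz condition [9]. The objective $\mathcal J$ is a relative energy of the kind used in [10]. Stream functions were used to exclude critical points in [2].

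The paper is organized as follows. Section 2 contains the framework and the main results. In Section 3, we show that the required force is an average of available forces. Section 4 treats the evolution, and Section 5 gives two examples. Solutions of (1.1) are constructed in the Appendix.

## 2. Mathematical framework and main results

### 2.1 The EWOD model: Strong solutions

Let $\mathbb T=\mathbb R/\mathbb Z$, and let a prime denote differentiation in $\theta\in\mathbb T$. We use the space

$$\mathbb W(t_0,t_1):=W^{1,4}(t_0,t_1;L^4(\mathbb T))\cap L^4(t_0,t_1;W^{2,4}(\mathbb T)),$$

which embeds compactly into $C([t_0,t_1];C^1(\mathbb T))$.

The electrodes $Q_1,\dots,Q_n$ are disjoint bounded open sets. Their boundaries, the *edges*, consist of finitely many smooth compact arcs. Their closures cover a neighborhood of the target curves. To give $E$ a meaning on the edges, we require

$$E(x,t)\in\operatorname{conv}\{U_i(t):x\in\overline{Q_i}\}.\tag{2.1}$$

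A *solution* is a family of Jordan curves that is, locally in time and in smooth coordinates on an annulus, the graph of a function in $\mathbb W$. It comes with measurable $E,\lambda$ and a pressure $p(t)\in H^1(\Omega(t))$ such that (1.1) and (2.1) hold almost everywhere, the condition on $\mathbf u\cdot\nu$ in the weak sense. By the chain rule, the choice of coordinates is immaterial. All solutions start from $\Gamma^*(0)$.

Set $\ell=D/\beta$. For $f\in L^2(\Gamma)$, let $Rf$ denote the harmonic function in $\Omega$ with $Rf+\ell\,\partial_\nu Rf=f$ on $\Gamma$, as well as its trace. The operator $I-R$ is symmetric and nonnegative on $L^2(\Gamma)$, and its kernel consists of the constants. By the maximum principle, $\|Rf\|_\infty\le\|f\|_\infty$. Moreover, $Rf>0$ on $\overline\Omega$ for every nonzero step function $f\ge0$.

The first two lines of (1.1) are equivalent to $p=R(\kappa+E+\lambda)$ and

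$$DV=(R-I)(\kappa+E+\lambda).\tag{2.2}$$

Likewise, $DV^*=(R-I)(\kappa^*+F)$ on the target.

Let $\gamma(\theta,t)$ be a smooth parametrization of the target. We write nearby curves as $\gamma+y\nu^*$, with $y=y(\theta,t)$.

**Proposition 2.1.** *For every sufficiently small $\delta>0$ and every $M$, there is a constant $C_M$ with the following properties. Consider a solution on $[0,t_0]$ with a measurable control $|U_i|\le M$, such that $\|y(t)\|_{C^1}\le\delta$ throughout.*

*(i) We have $\|y\|_{\mathbb W(0,t_0)}\le C_M$ and*

$$\|y(t)\|_{C^{1,1/4}}\le C_M,\qquad \|y(t)-y(t')\|_{C^1}\le C_M|t-t'|^{1/10}.\tag{2.3}$$

*(ii) If $\|y(t_0)\|_{C^1}<\delta$, then for any piecewise constant control the solution can be continued up to $T$, or up to the first time at which $\|y\|_{C^1}=\delta$. This includes the case $t_0=0$.*

*(iii) If the target is kept at rest after $T$, then (2.3) and (ii) hold on $[0,\infty)$.*

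The proof is given in the Appendix.

### 2.2 Main results

**Definition 2.2 (Wiring).** A *wiring* of a smooth Jordan curve consists of a tubular neighborhood and $N\ge3$ disjoint smooth *cuts* across it. Each cut meets the curve once, transversally. The cuts divide the neighborhood into $N$ open pieces, and no electrode may meet two different pieces. The corresponding arcs of the curve are denoted by $A_1,\dots,A_N$.

Given a wiring, we can prescribe any constant value of $E$ on each piece, by giving all electrodes that meet the piece this voltage.

**Theorem 2.3 (Tracking).** *Let $P>0$. Assume that, for every $t\in[0,T]$, the curve $\Gamma^*(t)$ has a wiring for which*

$$\text{(a)}\quad \sum_{j=1}^N\operatorname{Var}(F(t);A_j)<2P\qquad\text{or}\qquad\text{(b)}\quad \max_j\operatorname{Var}(F(t);A_j)<\Big(1-\frac2N\Big)P .$$

*Then there is $M<\infty$ such that the following holds for every $\varepsilon>0$.*

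*(i) For all sufficiently small $\tau$, the model predictive control scheme is well defined on $[0,T]$. Every closed-loop trajectory satisfies $\sup_t\|y(t)\|_{C^1}\le\varepsilon$.*

*(ii) There is a piecewise constant open-loop control with values in $[-M,M]^n$ for which a solution exists on $[0,T]$, and every solution satisfies the same bound.*

*(iii) Suppose also that $\operatorname{osc}\kappa^*(T)<2P$. Then (i) and (ii) can be arranged so that, with $U=0$ after time $T$, the droplet stays within $\varepsilon$ of $\Gamma^*(T)$ in $C^1$ for all later times.*

**Theorem 2.4 (Obstruction).** *Let $P\ge0$. Suppose that there are uniformly bounded measurable controls and corresponding solutions with $\sup_{t\le T}\|y_k(t)\|_{C^1}\to0$. Then*

$$\operatorname{osc}\big(F(t);\Gamma^*(t)\cap Q_i\big)\le2P\qquad\text{for all }t\text{ and }i.$$

Thus, when each arc lies in one electrode and $F$ is monotone on it, condition (b) is within the factor $2N/(N-2)$ of being necessary. If $P=0$, then $F$ must be constant on each electrode.

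*Proof of Theorem 2.4.* By Proposition 2.1, $y_k\rightharpoonup0$ in $\mathbb W(0,T)$. Hence $V_k\rightharpoonup V^*$ and $\kappa_k\rightharpoonup\kappa^*$ in $L^4$. Along a subsequence, $U_k,E_k,\lambda_k$ converge weakly-$*$ to $\bar U,\bar E,\bar\lambda$, with $|\bar\lambda|\le P$.

The operator $R$ depends continuously on the curve in $C^1$ (see the Appendix), so we can pass to the limit in (2.2). We obtain $(R-I)(F-\bar E-\bar\lambda)=0$. Therefore $F-\bar E-\bar\lambda$ is constant on $\Gamma^*(t)$ for a.e. $t$.

Since $Q_i$ is open and the curves converge uniformly, $\bar E=\bar U_i(t)$ on $\Gamma^*(t)\cap Q_i$. This proves the claim for a.e. $t$, and by continuity for all $t$. □

## 3. The forces generated by switching

In this section, $P>0$ and the droplet is frozen at the target shape.

### 3.1 The frozen problem

Fix a time $t_0$ and a wiring of $\Gamma^*(t_0)$. Choose a smooth vector field that is transversal to the curve and tangent to the cuts. Its flow, suitably reparametrized, gives area-preserving coordinates $(\theta,\rho)$ near the curve in which the cuts are the lines $\theta=\theta_j$. We let $\theta$ increase counterclockwise and $\rho$ outward.

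For $t$ in a compact neighborhood $\mathcal T$ of $t_0$ in $[0,T]$, the target is a graph $\rho=\rho^*(\theta,t)$ with length element $g\,d\theta$. The arcs $A_j$ become fixed intervals of $\mathbb T$. A *step function* now means a function that is constant on each $A_j$. Derivatives of functions with jumps are taken inside the arcs. Constants are uniform for $t\in\mathcal T$.

Let $\omega(\theta)=1-\log\operatorname{dist}(\theta,\{\theta_1,\dots,\theta_N\})$. We use the following spaces, with their natural norms:

- $\mathbb H$ consists of the functions in $H^1(A_j)$ for every $j$.
- $\mathbb X\subset\mathbb H$ consists of those with $f'/\omega\in BV(A_j)$ for every $j$.
- $\mathbb X_0\subset\mathbb X$ consists of those with $f'/\omega\in W^{1,1}(A_j)$ for every $j$.

Since $1/\omega\in W^{1,1}(A_j)$, smooth functions belong to $\mathbb X_0$.

**Lemma 3.1.** *The operator $R$ is bounded from $L^q$ to $W^{1,q}(\mathbb T)$ for $1<q<\infty$, and from $\mathbb H$ to $\mathbb X_0$. In these norms it depends continuously on $t$. For a step function $f$,*

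$$\lim_{\theta\to\theta_j}\frac{(Rf)'(\theta)}{\omega(\theta)}=\frac{g(\theta_j)}{\pi\ell}\big(f(\theta_j+)-f(\theta_j-)\big).\tag{3.1}$$

*Proof.* The Dirichlet-to-Neumann map $\Lambda$ of a smooth domain is a classical pseudodifferential operator of order one, whose principal symbol is the length of the covector [19, Chap. 7]. It depends smoothly on $t$. Since $R=(I+\ell\Lambda)^{-1}$, we get

$$(Rf)'=-\frac g\ell\,\mathcal Hf+\mathcal Rf,$$

where $\mathcal H$ is the periodic Hilbert transform and $\mathcal R$ has order $-1$. This gives the $L^q$ bound.

A function in $\mathbb H$ is the sum of a function in $H^1(\mathbb T)$ and of sawtooth functions with jumps at the $\theta_j$. The Hilbert transform of the sawtooth with a unit jump at $\theta_j$ is $\pi^{-1}\log|2\sin\pi(\theta-\theta_j)|$. Its quotient by $\omega$ belongs to $W^{1,1}$ on every arc. All remaining terms lie in $H^1(\mathbb T)$. The assertions follow. □

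Let $\operatorname{clip}$ be the projection onto $[-P,P]$. A *response* to a step function $e$ is a function $\lambda$ such that

$$\lambda=\operatorname{clip}Y,\qquad Y:=Re-e+r,\qquad r:=R(\kappa^*+\lambda)-\kappa^*.\tag{3.2}$$

Equivalently, $\lambda\in P\operatorname{Sign}(V^e)$, where

$$DV^e:=Y-\lambda=(R-I)(\kappa^*+e+\lambda).$$

As $\lambda$ ranges over $\{|\lambda|\le P\}$, the function $r$ stays bounded in $W^{1,4}(\mathbb T)$. Hence responses exist by Schauder's theorem.

By the monotonicity of $\operatorname{Sign}$, two responses satisfy $((R-I)(\lambda_1-\lambda_2),\lambda_1-\lambda_2)_{L^2(\Gamma^*)}\ge0$, so they differ by a constant. Thus $V^e$ is unique, and so is $\lambda$ if $V^e\not\equiv0$. By the compactness of the functions $r$, the velocity $V^e$ is continuous in $t$ with values in $L^\infty$. The same holds for $\lambda$ at times when it is unique.

We have $\lambda'=Y'\mathbf 1_{\{|Y|<P\}}$ and $\|Y'\|_{L^4}\le C(1+\|e\|_\infty)$. Hölder's inequality and Lemma 3.1 therefore give

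$$\|r\|_{\mathbb X}\le C\big(1+\|\lambda\|_{\mathbb H}\big)\le C+C(1+\|e\|_\infty)\,\big|\{|Y|<P\}\big|^{1/4}.\tag{3.3}$$

Finally, we define $\mathcal K_M(t)$ as the closed convex hull in $L^2(\mathbb T)$ of all functions $e+\lambda+c$. Here $e$ is a step function with $|e|\le M$, $\lambda$ is a response to $e$, and $c\in\mathbb R$. Our goal is to show that $F(t)\in\mathcal K_M(t)$ for some finite $M$.

### 3.2 Placing the zeros of the velocity

**Lemma 3.2.** *Let $B\subset\mathbb T$ be an interval made of consecutive arcs, and let $f_\pm\ge0$ be nonzero step functions that vanish on $B$. Assume that, going counterclockwise from $B$, one passes all arcs where $f_+>0$ before any arc where $f_->0$. Then $(Rf_+/Rf_-)'>0$ in the interior of $B$.*

*Proof.* Let $p_\pm=Rf_\pm>0$ and $q=p_+/p_-$. The field $p_-^2\nabla q=p_-\nabla p_+-p_+\nabla p_-$ is divergence free. Its normal trace is $(p_-f_+-p_+f_-)/\ell$.

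Since $\Omega^*$ is simply connected, there is $\psi\in H^1(\Omega^*)$ with $\nabla\psi=p_-^2(\nabla q)^\perp$, where $\perp$ is the counterclockwise rotation by $\pi/2$. It satisfies $\operatorname{div}(p_-^{-2}\nabla\psi)=0$, and on the boundary

$$\ell\,\partial_s\psi=p_-f_+-p_+f_- .$$

Thus the trace of $\psi$ is constant on $B$, then nondecreasing, then nonincreasing. It is not constant, and it attains its minimum on $B$.

All functions are smooth up to the interior of $B$. The maximum principle and Hopf's lemma give $0>\partial_\nu\psi=-p_-^2\,\partial_sq$ there. □

The next lemma places many zeros at once.

**Lemma 3.3.** *Let $\mathbb T$ be divided, in counterclockwise order, into intervals $B_-,B_1,\dots,B_k,B_+$ made of consecutive arcs. Let $x_i$ be an interior point of $B_i$, $1\le i\le k$. Then there is a step function $e$, constant on each of these intervals, with the following property. On their closures, $Re-e$ vanishes only at $x_1,\dots,x_k$, and it has a positive derivative at these points.*

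*Proof.* For $c$ in the simplex $\Sigma=\{-1\le c_1\le\dots\le c_k\le1\}$, let $e_c$ equal $\pm1$ on $B_\pm$ and $c_i$ on $B_i$. Then $|Re_c|<1$. Put $m_i(c)=Re_c(x_i)$. By Brouwer's theorem, some $c\in\Sigma$ is the Euclidean projection of $m(c)$ onto $\Sigma$. Hence

$$\sum_i(m_i-c_i)(\tilde c_i-c_i)\le0\qquad\text{for all }\tilde c\in\Sigma .$$

Consider a maximal block $c_i=\dots=c_l=\bar c$. If $\bar c<1$, we may increase $c_l$, so $m_l\le\bar c$. If $\bar c>-1$, we may decrease $c_i$, so $m_i\ge\bar c$. Since $|m_i|,|m_l|<1$, it follows that $|\bar c|<1$ and $m_i\ge\bar c\ge m_l$.

Apply Lemma 3.2 to $B=B_i\cup\dots\cup B_l$ and $f_\pm=(e_c-\bar c)^\pm$. On $B$ we have

$$Re_c-\bar c=Rf_-\,\big(Rf_+/Rf_--1\big),$$

and the last factor has a positive derivative. This forces $i=l$ and $m_i=c_i$. It also shows that $x_i$ is the only zero on $\overline{B_i}$, with a positive derivative. There is no zero on $\overline{B_\pm}$, because $|Re_c|<1$. □

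### 3.3 Ramps and their convex hull

We now prescribe both endpoints of a pinned interval. This is what will allow us to keep the voltages bounded.

**Lemma 3.4.** *For each $j$ there is an increasing change of variable $\xi=\xi(\theta)$ from $\overline{A_j}$ onto an interval $I_j$, with $\xi'/\omega$ and $\omega/\xi'$ bounded in $W^{1,1}(A_j)$, such that the following holds.*

*Let $[a,b]\subset I_j$ be sufficiently short and let $\varsigma\in\{-1,1\}$. Then some step function $e$ with $|e|\le C/(b-a)$ has a response $\lambda$ that is constant on each of the other arcs and satisfies, on $A_j$,*

$$\frac{d\lambda}{d\xi}=2P\varsigma\,\frac{1+\chi}{b-a}\,\mathbf 1_{[a,b]},\qquad\int_a^b\chi\,d\xi=0,\qquad\operatorname{Var}(\chi;[a,b])\le C(b-a)^{1/4}.$$

*Proof.* Let $f_+=\mathbf 1_{A_{j+1}}$ and $f_-=1-f_+-\mathbf 1_{A_j}$. Set

$$p_\pm=Rf_\pm,\qquad\sigma=p_++p_-,\qquad\xi=(p_+-p_-)/\sigma .$$

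Then $\xi$ takes values in a compact subset of $(-1,1)$, and $\xi'=2(p_+'p_--p_+p_-')/\sigma^2$. By Lemma 3.1, $\xi'/\omega\in W^{1,1}(A_j)$. This function is positive inside $A_j$ by Lemma 3.2, and at both endpoints by (3.1). By continuity in $t$, it has a uniform positive lower bound. In particular, $df/d\xi$ is bounded in $BV(I_j)$ by $C\|f\|_{\mathbb X}$.

On $A_j$ we regard all functions as functions of $\xi$. For $|c|<1$, let $e=m(f_+-f_-+c\mathbf 1_{A_j})$. Since $R\mathbf 1_{A_j}=1-\sigma$, we find

$$Re-e=m\sigma\,(\xi-c)\ \text{ on }A_j,\qquad|Re-e|\ge2|m|\min(p_+,p_-)\ \text{ elsewhere}.\tag{3.4}$$

Write $w=b-a$. Given $\lambda$ with $|\lambda|\le P$, define $r$ by (3.2), and determine $m$ and $c$ from

$$m\sigma(a)(a-c)+r(a)=-\varsigma P,\qquad m\sigma(b)(b-c)+r(b)=\varsigma P .$$

The functions $r$ are bounded and equicontinuous. Hence, uniformly in $\lambda$ as $w\to0$,

$$mw=2\varsigma P/\sigma(a)+o(1),\qquad|c-a|\le Cw .$$

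In particular, $|c|<1$ for small $w$. The resulting map $\lambda\mapsto\operatorname{clip}(Re-e+r)$ is continuous and compact on $\{|\lambda|\le P\}\subset L^2$. By Schauder's theorem it has a fixed point. This is a response with $Y(a)=-\varsigma P$ and $Y(b)=\varsigma P$.

By (3.4), $\lambda$ is constant on each of the other arcs. On $A_j$, we have $|Y|\le P$ only in an interval $I'=I_j\cap\{|\xi-a|\le Cw\}$. Therefore (3.3) gives $\|r\|_{\mathbb X}\le Cw^{-3/4}$. Consequently,

$$\frac{dY}{d\xi}=m\sigma+m(\xi-c)\frac{d\sigma}{d\xi}+\frac{dr}{d\xi}$$

differs from the constant $m\sigma(a)$ by a function whose supremum and variation on $I'$ are at most $Cw^{-3/4}$. Since $|m|$ is of order $1/w$, the function $Y$ is strictly monotone on $I'$. Thus $\{|Y|\le P\}=[a,b]$, and the stated formula follows. □

The following elementary lemma shows that ramps of a fixed width suffice.

**Lemma 3.5.** *Let $I$ be an interval of length at least $3w$, and let $0\le\eta<1/6$. Suppose that $\mathcal S\subset L^1(I)$ contains, for each sign and each $[a,b]\subset I$ with $w\le b-a\le2w$, a function*

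$$\pm\frac{1+\chi}{b-a}\mathbf 1_{[a,b]},\qquad\int_a^b\chi=0,\qquad\operatorname{Var}(\chi;[a,b])\le\eta .$$

*Then the closed convex hull of $\mathcal S$ contains every $f\in BV(I)$ with $\|f\|_{L^1}+3w\operatorname{Var}f\le1-6\eta$.*

*Proof.* Let $\Psi\in L^\infty(I)$ and $S=\sup_{k\in\mathcal S}\int\Psi k$. By the Hahn–Banach theorem, it suffices to show that $\int\Psi f\le S$. Let $\Xi$ be a primitive of $\Psi$, and set

$$L=w^{-1}\sup\{|\Xi(x)-\Xi(x')|:|x-x'|\le2w\}.$$

Since $|\chi|\le\eta$, integration by parts gives $|\int_a^b\Psi\chi|\le2\eta wL$. Using both signs, we obtain

$$|\Xi(b)-\Xi(a)|\le(b-a)S',\qquad S':=S+2\eta L,$$

whenever $w\le b-a\le2w$. If $|x-x'|<w$, there is a point of $I$ at distance between $w$ and $2w$ from both $x$ and $x'$, and at distance exactly $w$ from one of them. Hence $L\le3S'$, and so $(1-6\eta)S'\le S$.

Let $\Xi_0$ be the piecewise linear interpolant of $\Xi$ on a partition of $I$ with steps in $[w,2w]$. Then $|\Xi_0'|\le S'$ and $|\Xi-\Xi_0|\le wL\le3wS'$. Therefore

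$$\int\Psi f=\int\Xi_0'f-\int(\Xi-\Xi_0)\,df\le S'\big(\|f\|_{L^1}+3w\operatorname{Var}f\big)\le S.\qquad\square$$

**Proposition 3.6.** *For every $C_0$ and every $\vartheta<1$, there is $M$ such that $\mathcal K_M(t)$, $t\in\mathcal T$, contains all $f\in\mathbb X$ with*

$$\|f\|_{\mathbb X}\le C_0,\qquad\sum_j\operatorname{Var}(f;A_j)\le2P\vartheta .$$

*Proof.* We start with step functions. For large $|m|$, the response to $e=m\mathbf 1_{A_j}$ is $\lambda=P\operatorname{sign}(m)(1-2\cdot\mathbf 1_{A_j})$, by (3.2) and $0<R\mathbf 1_{A_j}<1$. Then

$$e+\lambda=(m-2P\operatorname{sign}m)\mathbf 1_{A_j}+\text{const}.$$

By convexity, for large $M$ the set $\mathcal K_M(t)$ contains all step functions bounded by $(M-2P)/N$.

Now let

$$\mu_j=\frac{\operatorname{Var}(f;A_j)}{2P}+\frac{1-\vartheta}{2N},\qquad\mu_0=1-\sum_{j=1}^N\mu_j\ge\frac{1-\vartheta}2 .$$

On $I_j$, the function $(2P\mu_j)^{-1}df/d\xi$ has $L^1$ norm at most $1-(1-\vartheta)/(2N)$. Its variation is bounded in terms of $C_0$ and $\vartheta$. Hence Lemmas 3.4 and 3.5 apply, with a width $w$ that depends only on these constants.

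We obtain convex combinations of forces $e+\lambda$, with $|e|\le M_1:=C/w$, that are constant on the other arcs and whose derivatives converge to $f'/\mu_j$ in $L^1(A_j)$. A subsequence converges uniformly. Thus

$$\mu_j^{-1}f\mathbf 1_{A_j}+s_j\in\mathcal K_{M_1}(t)$$

for a step function $s_j$ bounded in terms of $C_0$ and $\vartheta$. Finally,

$$f=\sum_j\mu_j\big(\mu_j^{-1}f\mathbf 1_{A_j}+s_j\big)+\mu_0\Big(-\mu_0^{-1}\sum_j\mu_js_j\Big)$$

is a convex combination of elements of $\mathcal K_M(t)$ when $M$ is large. □

### 3.4 The required force is an average

**Proposition 3.7.** *Suppose that (a) or (b) of Theorem 2.3 holds at $t_0$. Then there is $M$ such that $F(t)\in\mathcal K_M(t)$ for all $t$ near $t_0$.*

*Proof.* Case (a) follows from Proposition 3.6. In case (b), choose $\vartheta\in(0,1)$ with $\operatorname{Var}(F(t_0);A_j)\le\vartheta(1-2/N)P$ for all $j$. In Steps 1 and 2 we work at the time $t_0$.

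Call a response *regular* if $V^e\not\equiv0$, the one-sided limits of $Y$ at the $\theta_j$ differ from $\pm P$, and $Y'\ne0$ wherever $Y=\pm P$. Since $Y\in\mathbb X_0$, a regular response belongs to $\mathbb X$. The responses to $m\mathbf 1_{A_j}$ used above are regular and have $\lambda'=0$.

*Step 1: Simultaneous ramps.* Omit two adjacent arcs, and choose one interior point $x_i$ in each of some of the remaining arcs. Group the remaining arcs into intervals $B_i$ containing one point each. Let $e$ be given by Lemma 3.3, with the omitted arcs as $B_\pm$, and consider the response to $me$ as $m\to\infty$.

By (3.2), $|Y|\le P$ only within distance $C/m$ of the $x_i$. By (3.3), $|r'|\le Cm^{3/4}$ there, so $Y'$ is positive and of order $m$. The response is therefore regular. Moreover, $0\le\lambda'\le Cm$, and $\lambda'$ has mass $2P$ near each $x_i$. If the $x_i$ are Lebesgue points of $\Psi\in L^\infty(\mathbb T)$, then

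$$\int\Psi\lambda'\,d\theta\to2P\sum_i\Psi(x_i).$$

Replacing $m$ by $-m$ reverses the sign.

*Step 2: Approximation.* Let $S\ge0$ be the supremum of $\int\Psi\lambda'$ over the regular responses, and let $a_j^\pm=\|\Psi^\pm\|_{L^\infty(A_j)}$. By Step 1, $S\ge2P\sum a_j^\pm$ for each sign, where the sum omits any adjacent pair of arcs. Averaging over the $N$ pairs gives

$$S\ge2P(1-2/N)\sum_{j=1}^Na_j^\pm .$$

Hence

$$\int\Psi F'\le\sum_j(a_j^++a_j^-)\operatorname{Var}(F;A_j)\le\vartheta S .$$

By the Hahn–Banach theorem, $F'/\vartheta$ lies in the $L^1$-closed convex hull of the derivatives of regular responses. So there are finitely many step functions $e_i$ with regular responses $\lambda_i$, and convex weights $\alpha_i$, such that

$$F=\vartheta\sum_i\alpha_i(e_i+\lambda_i)+(1-\vartheta)\tilde F,\qquad\sum_j\operatorname{Var}(\tilde F;A_j)<P .\tag{3.5}$$

*Step 3: Nearby times.* Keep $e_i$ and $\alpha_i$ fixed, and define $\tilde F(t)$ by the identity in (3.5). As $t\to t_0$, we have $\lambda_i(t)\to\lambda_i(t_0)$ uniformly. By Lemma 3.1, $Y_i(t)\to Y_i(t_0)$ in $\mathbb H$. Since $\operatorname{clip}$ is continuous on $H^1$ [16], also $\lambda_i(t)\to\lambda_i(t_0)$ in $\mathbb H$. Lemma 3.1 then gives $Y_i(t)\to Y_i(t_0)$ in $\mathbb X_0$.

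By regularity, the number of points at which $Y_i(t)=\pm P$ is constant near $t_0$. Thus $\lambda_i(t)$ stays bounded in $\mathbb X$. It follows that $\tilde F(t)$ is bounded in $\mathbb X$ and still satisfies the inequality in (3.5). Proposition 3.6 and convexity complete the proof. □

## 4. Convergence of the control scheme

By Proposition 3.7, we can cover $[0,T]$ by the relative interiors of finitely many compact intervals. Each carries its own wiring and coordinates, and $F(t)\in\mathcal K_M(t)$ on it. **We now fix one $M$ that serves all of them.**

We also fix $\delta$ so small that curves with $\|y\|_{C^1}\le\delta$ are graphs $\rho=\rho^*+z$ in these coordinates, with $z$ small in $C^1$. Constants may depend on $M$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mathbb T)$.

### 4.1 A stability estimate

We work on one of these intervals. Since the coordinates preserve area, $v:=\partial_t(\rho^*+z)$ satisfies $v\,d\theta=V\,ds$. Define $v^*$ and $v^e$ from $V^*$ and $V^e$ in the same way on the target. All three functions have mean zero. Let

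$$Z:=\kappa-\Delta d+d\quad\text{on }\Gamma(t).$$

**Lemma 4.1.** *Let a step function $|e|\le M$ be applied through the wiring, on a time interval on which $\|y\|_{C^1}\le\delta$. Let $\zeta$ be smooth with mean zero, and assume that $\|v^e-v^*-\zeta\|\le\eta\le1$ on this interval. Then*

$$\frac{d}{dt}\mathcal J(t,\Gamma(t))\le C(\mathcal J+\eta)+\langle Z,\zeta\rangle,$$

*where $C$ is independent of $e$, $\zeta$ and $\eta$.*

*Proof. Step 1: The objective.* We have $\mathcal J=\int_{\mathbb T}G(t,\theta,z,z')\,d\theta$ with the smooth integrand

$$G=\tfrac12\,g\,|\nu-\nabla d|^2+\int_{\rho^*}^{\rho^*+z}d\,d\rho,$$

where $g$ now denotes the length element of $\Gamma(t)$. For every $t$, the function $G$ vanishes to second order at $z=z'=0$. Hence $|\partial_tG|\le C(z^2+z'^2)$.

Also, $|\nu-\nabla d|\ge c|z'|-C|z|$, and the second term of $G$ is at least $cz^2$. Thus $\mathcal J$ is comparable to $\|z\|_{H^1}^2$.

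By the divergence theorem, the first variation of $\mathcal J$ is $Z$. Since $\Delta d=\kappa^*$ on the target, $Z=\kappa-\kappa^*+O(|z|)$. The chain rule, which extends to $\mathbb W$ by density, gives

$$\frac{d\mathcal J}{dt}\le C\mathcal J+\langle Z,v-v^*\rangle .\tag{4.1}$$

*Step 2: Dependence on the shape.* For $f$ of mean zero, let $\mathcal N_zf$ be the trace of the harmonic function $q$ in $\Omega$ with $\partial_\nu q\,ds=f\,d\theta$, taken modulo constants. The operator $\mathcal A_zf=Df/g+\beta\mathcal N_zf$ is uniformly bounded and coercive on functions of mean zero.

Both curves meet the cuts at the same values of $\theta$. Hence, with $\lambda^e$ a response to $e$,

$$\mathcal A_zv+\kappa+e+\lambda=\text{const},\qquad\mathcal A_0v^e+\kappa^*+e+\lambda^e=\text{const}.\tag{4.2}$$

The maximum principle gives $\|v^e\|_\infty\le C$. We claim that, modulo constants,

$$\|(\mathcal A_z-\mathcal A_0)v^e\|\le C\|z\|_{H^1}.\tag{4.3}$$

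This is clear for the term $Dv^e/g$. For the other term, map $\Omega^*$ onto $\Omega$ by $(\theta,\rho)\mapsto(\theta,\rho+\varphi(\rho-\rho^*)z(\theta))$ near the boundary, and by the identity elsewhere. Here $\varphi$ is a cutoff function with $\varphi(0)=1$. The Dirichlet integral pulls back to a form with a matrix $\mathsf B$. It satisfies $|\mathsf B-I|\le C(|z|+|z'|)(\theta)$ near the boundary, and $\mathsf B=I$ elsewhere.

Let $q^*$ and $q$ be the Neumann solutions for $v^e$ on $\Omega^*$ and on $\Omega$, the latter pulled back. Subtracting their weak formulations gives

$$\|\nabla(q-q^*)\|_{L^2(\Omega^*)}\le C\|(\mathsf B-I)\nabla q^*\|_{L^2(\Omega^*)} .$$

Since $v^e$ is bounded, $q^*$ is bounded in $C^{3/4}(\overline{\Omega^*})$, and so $|\nabla q^*|\le C|d|^{-1/4}$. This bound is square integrable in $\rho$. The right-hand side is therefore at most $C\|z\|_{H^1}$, and the trace theorem yields (4.3).

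*Step 3: Monotonicity.* Subtract the equations (4.2) and test with $v-v^e$. Since $v$ has the sign of $V$, and $v^e$ that of $V^e$, we have $\langle\lambda-\lambda^e,v-v^e\rangle\ge0$. Using (4.3) and Young's inequality, we obtain

$$\langle Z,v-v^e\rangle\le-c\|v-v^e\|^2+C\mathcal J .$$

By (4.2), the $L^2$ distance from $Z$ to the constants is at most $C(1+\|v-v^e\|)$. Hence

$$\langle Z,v^e-v^*-\zeta\rangle\le C\eta(1+\|v-v^e\|)\le c\|v-v^e\|^2+C\eta .$$

Inserting both estimates into (4.1) proves the lemma. □

### 4.2 Proof of Theorem 2.3

We may assume that $\varepsilon\le\delta/2$. The second term of $\mathcal J$ is at least $c\|y\|^2$. Interpolation with (2.3) therefore gives

$$\|y(t)\|_{C^1}\le C\,\mathcal J(t,\Gamma(t))^{1/14},\tag{4.4}$$

as long as the solution has satisfied $\|y\|_{C^1}\le\delta$.

Fix $\eta\in(0,1)$. Since $F(t)\in\mathcal K_M(t)$, applying $R-I$ shows that $v^*(t)$ lies in the closed convex hull of $\{v^e(t):|e|\le M\}$. Recall that each $v^e$ is continuous in $t$. Every time therefore has a neighborhood on which there are finitely many step functions $|e_i|\le M$, convex weights $\mu_i$, and smooth functions $\zeta_i$ of mean zero, with

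$$\sum_i\mu_i\zeta_i=0,\qquad\|v^{e_i}(t)-v^*(t)-\zeta_i\|\le\eta .\tag{4.5}$$

To obtain the $\zeta_i$, mollify $v^{e_i}-v^*$ at the given time and subtract the weighted average, which is small. Finitely many such neighborhoods cover $[0,T]$. For small $\tau$, each step $[t_k,t_{k+1}]$ lies in one of them.

We have

$$\langle Z,\zeta_i\rangle=\int_{\mathbb T}(\partial_zG\,\zeta_i+\partial_{z'}G\,\zeta_i')\,d\theta,$$

which depends continuously on $t$ and on the curve in $C^1$. By (2.3), these functions of $t$ are bounded and have a modulus of continuity that depends on $\eta$, but not on the control or the solution. For small $\tau$, they oscillate by at most $\eta$ on each step.

*(i)* Suppose that the closed loop has been constructed up to $t_k$, with $\|y\|_{C^1}\le\delta$ so far and $\|y(t_k)\|_{C^1}\le\delta/2$. Let $\tau$ be small. By Proposition 2.1, for every $U\in[-M,M]^n$ there are continuations up to $t_{k+1}$, and all of them satisfy $\|y\|_{C^1}<\delta$. Thus $J_k$ is well defined.

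By (4.5), there is an index $i$ with $\langle Z(t_k),\zeta_i\rangle\le0$. Along every continuation with the control $e_i$, Lemma 4.1 gives $d\mathcal J/dt\le C(\mathcal J+\eta)$. The scheme does at least as well as this control, up to $\tau^2$. Writing $\mathcal J_k=\mathcal J(t_k,\Gamma(t_k))$, we get

$$\mathcal J_{k+1}+\eta\le e^{C\tau}(\mathcal J_k+\eta)+\tau^2 .$$

Since $\mathcal J_0=0$, this yields $\mathcal J_{k+1}\le C(\eta+\tau)$, with $C$ independent of $\eta$, $\tau$ and $k$.

Choose first $\eta$ and then $\tau$ small. By (4.4), $\|y(t_{k+1})\|_{C^1}\le\varepsilon/2$, which closes the induction. By (2.3), the bound $\varepsilon$ holds between the times $t_k$.

*(ii)* On each step, apply the controls $e_i$ in turn, for the durations $\mu_i\tau$. By (4.5), the last term in Lemma 4.1 has integral at most $\eta\tau$ over a complete step. Over an incomplete step, its integral is at most $C_\eta\tau$.

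Gronwall's inequality gives $\mathcal J\le C(\eta+C_\eta\tau)$ as long as $\|y\|_{C^1}\le\delta$. For suitable $\eta$ and $\tau$, (4.4) improves this to $\|y\|_{C^1}\le\varepsilon$. Hence no solution reaches $\|y\|_{C^1}=\delta$, and Proposition 2.1 gives existence on $[0,T]$.

*(iii)* For $t>T$, the function $d$ is independent of time. By assumption, $\operatorname{osc}(\Delta d-d)\le2P$ near $\Gamma^*(T)$, and we take $\delta$ correspondingly small. With $E=0$, (1.1) gives $\int_\Gamma\kappa V\le-P\int_\Gamma|V|$. Since $\int_\Gamma V=0$, we find

$$\frac{d\mathcal J}{dt}=\int_\Gamma\kappa V\,ds-\int_\Gamma(\Delta d-d)V\,ds\le0 .$$

By Proposition 2.1(iii), (4.4) holds uniformly in time. In (i) and (ii), $\mathcal J(T,\Gamma(T))$ can be made arbitrarily small. The same continuation argument completes the proof. □

## 5. Examples

### 5.1 Square grids

**Corollary 5.1.** *Let $P>0$, and let the electrodes be the cells of a square grid of size $h$ that covers the target. There is $h_0>0$, depending only on the shapes of the target curves, such that the conclusions of Theorem 2.3 hold whenever*

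$$h\le h_0,\qquad h\,\max_t\|\partial_sF(t)\|_\infty\le P/2 .$$

*Conversely, suppose that bounded voltages track the target with arbitrary precision. At every time at which $\Gamma^*(t)$ meets the grid lines in a set of zero length,*

$$h\,\|\partial_sF(t)\|_\infty\le8P+h^2\|\partial_s^2F(t)\|_\infty .$$

*Proof.* Fix $t$. Put a cut along a grid line at every point where $\Gamma^*(t)$ crosses one at an angle of at least $40^\circ$. At a vertex, use only one line.

For small $h$, any arc of length $3h/2$ makes an angle of at least $44^\circ$ with one family of grid lines throughout. Since $\frac32\sin44^\circ>1$, it crosses a line of that family. Hence $|A_j|\le3h/2$, and $N\ge9$ for small $h$.

Take the tubular neighborhood thin. If a cell met two different pieces, it would contain points on both sides of some cut, at distance $O(h)$ from it. These points would lie on opposite sides of a grid line, which is impossible. We thus have a wiring, and

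$$\operatorname{Var}(F;A_j)\le3P/4<(1-2/N)P .$$

For the converse, take an arc of length $h$ centered at a maximum point of $|\partial_sF|$. It meets at most four cells, so one of them contains a part of length at least $h/4$. On this cell, $F$ oscillates by at least $\frac h4(\|\partial_sF\|_\infty-h\|\partial_s^2F\|_\infty)$. Now apply Theorem 2.4. □

### 5.2 Three electrodes

Let the electrodes be three sectors of a large disc centered at the origin. Adding a constant to all voltages changes only the pressure, so there are just two effective control signals.

Let $r_1>0$ be a smooth function of the polar angle, and let $r_0^2$ be the mean of $r_1^2$. For $\alpha\in[0,1]$, let $\Gamma_\alpha$ be the curve with polar radius $((1-\alpha)r_0^2+\alpha r_1^2)^{1/2}$. All these curves enclose the same area.

**Corollary 5.2.** *Assume that $\max_\alpha\operatorname{Var}(\kappa;\Gamma_\alpha)<2P$. Then there are $T$ and $M$ with the following property. For every $\varepsilon>0$, a piecewise constant control bounded by $M$ steers the circle $\Gamma_0$ to within $\varepsilon$ of $\Gamma_1$ in $C^1$ at time $T$. With the voltages switched off, the droplet stays within this distance forever.*

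*Proof.* Take $\Gamma^*(t)=\Gamma_{t/T}$, and use the three rays as cuts. By (1.2), $F=-\kappa^*+O(1/T)$ in $C^1$, modulo constants. Hence (a) holds for large $T$. Moreover, $\operatorname{osc}\kappa^*(T)<P$. Theorem 2.3 applies. □

The assumption holds for all $r_1$ in a $C^3$ neighborhood of a constant. Since $\operatorname{Var}\kappa$ is inversely proportional to size, it also holds for every $r_1$ after a sufficiently large dilation.

In contrast, let $P=0$, and consider a smooth target at rest that meets the edges in finitely many points. By Theorem 2.4, bounded voltages can hold it with arbitrary precision only if it is a circle, whatever the number of electrodes.

## 6. Conclusions and future directions

We have shown that pinning turns finitely many bounded voltages into an infinite-dimensional family of effective forces, and that one-step model predictive control finds the switching patterns that exploit this. The size of the electrodes restricts how fast the required force may vary along the contact line. When this restriction is met, it does not limit the precision.

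Our results have several limitations. The bound $M$ depends on the target, and we have not compared it with the range allowed by contact angle saturation. Inertia is neglected, and in a real device it will limit the useful switching frequency. Our controller predicts with the time-continuous system and uses the objective $\mathcal J$, so we make no claim about the semi-implicit scheme or the objectives of [4]. Splitting and merging are not covered. Finally, the gap between the constants in Theorems 2.3 and 2.4 remains open.

## Appendix

*Proof of Proposition 2.1. Step 1: A linear problem.* Let $X_y=\gamma+y\nu^*$ and $g_y=|X_y'|$. For $\|y\|_{C^1}\le\delta$, we have

$$V=b_0y_t+b_1,\qquad\kappa=-a_0y''+a_1,$$

where the coefficients are smooth functions of $(t,\theta,y,y')$ and $a_0,b_0>0$.

Let $R_y$ be the operator $R$ of this curve, transported to $\mathbb T$. The enclosed domains are uniformly Lipschitz. The weak formulation, the trace theorem and the embedding $H^{1/2}(\mathbb T)\subset L^4(\mathbb T)$ give

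$$\|R_yf\|_{L^4}\le C\|g_yf\|_{H^{-1/2}} .$$

Pulling back to a fixed domain shows that $R_y:L^2\to L^4$ depends continuously on $t$ and on $y\in C^1$.

Given $y\in C([t_0,t_1];C^1)$ with norm at most $\delta$, and $|\phi|\le M+P$, consider the linear equation

$$D(b_0\tilde y_t+b_1)=(R_y-I)(-a_0\tilde y''+a_1+\phi),\tag{A.1}$$

with coefficients evaluated at $y$. The function $g_ya_0$ differs from a fixed smooth function by $O(\delta)$. Hence

$$\|R_y(a_0\tilde y'')\|_{L^4}\le C\delta\|\tilde y''\|_{L^2}+C\|\tilde y\|_{H^{3/2}}\le C\delta\|\tilde y''\|_{L^4}+C_\delta\|\tilde y\|_{L^4}.$$

Thus (A.1) has the form $\tilde y_t-a^*\tilde y''=\mathcal B(t)\tilde y+f_0$. Here $a^*>0$ is smooth, $\|f_0(t)\|_{L^4}\le C_M$, and

$$\|\mathcal B(t)\tilde y\|_{L^4}\le C\delta\|\tilde y''\|_{L^4}+C_\delta\|\tilde y\|_{L^4}.$$

The operator $\partial_t-a^*\partial_\theta^2$ has maximal $L^4$ regularity, with trace space $W^{3/2,4}(\mathbb T)$ [15, 17]. For small $\delta$, and with an exponential weight in time, $\mathcal B$ is a small perturbation. Therefore (A.1) has a unique solution for each initial value in this space, and

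$$\|\tilde y\|_{\mathbb W(t_0,t_1)}+\sup_t\|\tilde y(t)\|_{W^{3/2,4}}\le C_M\big(1+\|\tilde y(t_0)\|_{W^{3/2,4}}\big).\tag{A.2}$$

By (2.2), a solution of (1.1) solves (A.1) with $\tilde y=y$ and $\phi=E+\lambda$. This proves (i). Indeed, $W^{3/2,4}\subset C^{1,1/4}$, and the bound in time follows by interpolation with $y\in C^{3/4}([0,t_0];L^4)$.

*Step 2: Regularization.* For (ii), it suffices to consider a constant control on $[t_0,t_1]$. Let $E_\epsilon$ be a mollification of $\sum_iU_i\mathbf 1_{Q_i}$. Let $\Pi_\epsilon$ be the averaging operator on a partition of $\mathbb T\times(t_0,t_1)$ into rectangles of diameter at most $\epsilon$.

Given $y\in\mathbb W(t_0,t_1)$, set $\hat y(t)=y(t)\min(1,\delta/\|y(t)\|_{C^1})$. With all coefficients evaluated at $\hat y$, define

$$v=g_{\hat y}(b_0y_t+b_1),\qquad\lambda_\epsilon=P\tanh(\Pi_\epsilon v/\epsilon),\qquad\phi=E_\epsilon(X_{\hat y})+\lambda_\epsilon .$$

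Let $\tilde y$ solve (A.1) with these data and the prescribed initial value. By (A.2), the map $y\mapsto\tilde y$ takes values in a fixed ball of $\mathbb W$. It is weakly continuous on this ball, because $\mathbb W$ embeds compactly into $C([t_0,t_1];C^1)$ and $\Pi_\epsilon$ has finite rank. The Schauder–Tychonoff theorem gives a fixed point $y_\epsilon$.

Along a subsequence, $y_\epsilon\rightharpoonup y$ in $\mathbb W$, and the two parts of $\phi$ converge weakly-$*$ to functions $E$ and $\lambda$, with $|\lambda|\le P$. Let $t'>t_0$ be such that $\|y\|_{C^1}<\delta$ on $[t_0,t']$. On this interval the truncation is inactive for small $\epsilon$, and the limit satisfies (2.2). It satisfies (2.1) by the uniform convergence of the curves.

*Step 3: The pinning law.* Multiplying the pressure boundary condition by the velocity gives

$$\int_{t_0}^{t'}\!\!\int_{\Gamma_\epsilon}\lambda_\epsilon V_\epsilon=-\Big[\,|\Gamma_\epsilon|+\int_{\Omega_\epsilon}E_\epsilon\Big]_{t_0}^{t'}-\int_{t_0}^{t'}\Big(D\int_{\Gamma_\epsilon}V_\epsilon^2+\frac1\beta\int_{\Omega_\epsilon}|\nabla p_\epsilon|^2\Big).$$

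The same identity holds for the limit, with $\sum_iU_i\mathbf 1_{Q_i}$ in the bracket. To see this, note that $V=0$ a.e. on the set where $X_y$ lies on an edge. Indeed, both derivatives of $X_y$ are tangent to the edge a.e. on this set. The formula $\iint EV=[\int_\Omega\sum_iU_i\mathbf 1_{Q_i}]_{t_0}^{t'}$ then follows from its version for $E_\epsilon$ by dominated convergence.

The bracket converges, and the quadratic terms are weakly lower semicontinuous. Hence

$$\limsup_{\epsilon\to0}\iint\lambda_\epsilon v_\epsilon\,d\theta\,dt\le\iint\lambda v\,d\theta\,dt .$$

On the other hand, $\lambda_\epsilon$ is constant on the rectangles, and $s\tanh(s/\epsilon)\ge|s|-\epsilon$. Therefore

$$\iint\lambda_\epsilon v_\epsilon\ge P\iint|\Pi_\epsilon v_\epsilon|-o(1),$$

where the error includes the rectangles cut by $t=t'$. Since $\Pi_\epsilon v_\epsilon\rightharpoonup v$, we obtain $\iint\lambda v\ge P\iint|v|$. Together with $|\lambda|\le P$, this gives $\lambda\in P\operatorname{Sign}(V)$, and (ii) follows.

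*Step 4: Large times.* For a target at rest, the constants in Step 1 are the same on all time intervals of length two. On $[T,T+2]$, use (A.2) with the initial value $y(T)$. On later intervals, apply the linear estimate to $\varphi(t)y$, where $\varphi$ is a cutoff function that vanishes at the left endpoint. The additional source term $\varphi_ty$ is bounded by $C\delta$. This gives (2.3) uniformly in time, and Steps 2 and 3 are unchanged. □
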